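\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand\Ebb{\mathbb{E}}
\newcommand\Pbb{\mathbb{P}}
\newcommand\Rbb{\mathbb{R}}
\newcommand\Tc{\mathcal{T}}
\newcommand\one{\mathbf{1}}
\newcommand{\sign}[1]{{\rm Sign}\left(#1\right)}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Beyond FedLion: Two Sharp Heterogeneity Thresholds\\ for Federated Optimization in the Sign Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based methods for Federated Learning (FL) aim at guarantees on the $\ell_1$ norm of the gradient that improve with local steps and do not degrade with the dimension. FedLion \cite{fedlion} states such a guarantee when every local gradient lies within relative $\ell_1$ distance $\alpha\le 1/3$ of the global one. We determine how far \emph{any} algorithm can go. Consider $N$ clients, $n$ of them per round, $\ell_\infty$-smooth nonconvex objectives in high dimension $d$, and let $S=L\Delta/\epsilon^2$. For $\alpha<1/2$, one round with one client suffices. For $1/2<\alpha<1$, the optimal number of rounds is $\Theta(S)$, so local steps no longer help. For $\alpha>1$ it is $\Theta\big((1+\min\{N,\sqrt{Nd},\alpha d\}/n)S\big)$, so client sampling stops being dimension-free. The bounds match without logarithmic factors. The lower bounds cover all randomized algorithms, with arbitrary messages, adaptive client selection and exponentially many local queries. The same three phases hold in the spectral geometry of Muon.
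\end{abstract}

\section{Introduction}

\subsection{Federated Learning}
In Federated Learning (FL), a server coordinates $N$ clients that keep their data to themselves \cite{fedavg}. The goal is to solve
\begin{equation}
\min_{x\in\Rbb^d} f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where only client $i$ can evaluate $f_i$. Communication is the scarce resource, and it is saved in two ways. A client takes $E$ \emph{local steps} between messages, and only $n$ \emph{sampled clients} take part in a round. How well each device works depends on how much the $f_i$ differ.

\subsection{Sign-based Optimization for Federated Learning}
SignSGD \cite{signsgd} and Lion \cite{lion} move every coordinate by the same amount. Their natural setting measures steps in $\ell_\infty$ and gradients in $\ell_1$ \cite{balles}, which we call the sign geometry. Tang and Chang \cite{fedlion} combined Lion with local steps and client sampling, and stated a dimension-free bound whose first term decreases with $E$. They assume
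\begin{equation}\label{eq:het}
\|\nabla f_i(x)-\nabla f(x)\|_1\le\alpha\|\nabla f(x)\|_1\quad\text{for all } i,x,
\end{equation}
with $\alpha\le1/3$, and they present this restriction as the price of faster convergence. Later analyses of distributed Lion drop \eqref{eq:het}, but they use Euclidean smoothness, carry a factor $\sqrt d$, and let all clients communicate at every step \cite{jiang}. It has remained unclear whether a better algorithm could keep the benefits of local steps and of sampling at larger $\alpha$.

The Euclidean theory suggests that little should go wrong. There, the analogue of \eqref{eq:het} is a strong growth condition. Any one local gradient is a descent direction when $\alpha<1$, and sampling is dimension-free for every finite $\alpha$ \cite{vaswani}. Without a heterogeneity bound, variance reduction needs only about $\sqrt N$ clients per step \cite{spider,page}. Euclidean lower bounds for FL appear in \cite{arjshamir,woodworth,patel}. In the sign geometry, lower bounds are known for a single machine with coordinate-wise noise \cite{tao}, and norm-bounded noise is known to make particular sign methods dimension-dependent \cite{xie}. To our knowledge, no lower bound under \eqref{eq:het} was known.

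In this paper, we show that the sign geometry has two sharp thresholds. Local steps stop saving rounds at $\alpha=1/2$, and sampling stops being dimension-free at $\alpha=1$. The upper bounds adapt known methods, and the main contribution is the lower bounds. They use randomly rotated chains \cite{carmon}, a smooth indicator of progress in the spirit of \cite{arjevani}, and, for the first threshold, links that alternate between clients \cite{arjshamir}. The new ingredient is a reusable \emph{lock} with a sparse key. It satisfies \eqref{eq:het} at every point with an asymptotically optimal constant.

\section{Federated Optimization at Every Level of Heterogeneity}

\subsection{Sign Steps with One, Few or Many Clients}
Algorithm \ref{alg} chooses its communication pattern according to $\alpha$. Its last branch is the PAGE estimator \cite{page} combined with $\ell_\infty$ steepest descent. With $L$ and $\Delta$ as in Assumption \ref{asp} below and target accuracy $\epsilon$, we write
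\[
S=\frac{L\Delta}{\epsilon^2},\qquad \kappa=\max\big\{1,\min\{\alpha,\sqrt{N/d}\}\big\},\qquad M=\min\{N,\sqrt{Nd},\alpha d\}.
\]
For $\alpha\ge1$ we have $M=\kappa\min\{N,d\}$.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\STATE Set $x_0=0$. In lines 3--5, use $\gamma=\theta\epsilon/(2L)$ and $I=\lceil 8S/\theta^2\rceil$. In lines 6--8, use $I=\lceil160S\rceil$.
\FOR{$r=0$ to $I-1$}
\STATE \textbf{If $\alpha<1/2$} ($\theta=1-2\alpha$): client 1 sets $x_{r+1}=x_r-\gamma\,\sign{\nabla f_1(x_r)}$ locally.
\STATE \textbf{If $1/2\le\alpha<1$} ($\theta=1-\alpha$): sample one client $i$ uniformly and set $x_{r+1}=x_r-\gamma\,\sign{\nabla f_i(x_r)}$.
\STATE \textbf{If $\alpha\ge1$ and $N\le d$} ($\theta=1$): contact all clients and set $x_{r+1}=x_r-\gamma\,\sign{\nabla f(x_r)}$.
\STATE \textbf{If $\alpha\ge1$ and $N>d$:} for $r=0$, and otherwise with probability $1/\kappa$, let $\hat g_r$ be the average of $\nabla f_i(x_r)$ over all clients if $\alpha^2d\ge N$, and over $\lceil16\alpha^2d\rceil$ i.i.d.\ uniform clients if not.
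\STATE \quad In the remaining case, add to $\hat g_{r-1}$ the average of $\nabla f_i(x_r)-\nabla f_i(x_{r-1})$ over $\lceil\kappa d\rceil$ i.i.d.\ uniform clients to get $\hat g_r$.
\STATE \quad Set $x_{r+1}=x_r-\frac{\|\hat g_r\|_1}{4L}\,\sign{\hat g_r}$.
\ENDFOR
\STATE Return a uniformly random point among $x_0,\dots,x_{I-1}$.
\end{algorithmic}
\caption{Federated sign descent}\label{alg}
\end{algorithm}

\subsection{Convergence Analysis}
We number the assumptions as in \cite{fedlion}.

\begin{assumption}\label{asp}\
\begin{enumerate}
\item[A.1] A query of client $i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$.
\item[A.2] $\|\nabla f_i(x)-\nabla f_i(x')\|_1\le L\|x-x'\|_\infty$ for all $i,x,x'$.
\item[A.3] $f(0)-\inf f\le\Delta$.
\item[A.4] Condition \eqref{eq:het} holds. The value $\alpha=\infty$ means that nothing is assumed.
\end{enumerate}
\end{assumption}

Exact gradients isolate the cost of communication, and the lower bounds remain valid when noise is allowed. A.2 is the norm form of the smoothness condition in \cite{fedlion}, with $L$ in the role of $\sum_jL_j$. Requiring one profile $(L_j)$ common to all clients gives a smaller class, about which our lower bounds make no claim.

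In each round, the server chooses at most $n\le N$ clients, using any information it has, and sends them arbitrary messages. Each chosen client makes at most $E$ adaptive queries at arbitrary points and sends an arbitrary reply. All parties may keep state and share randomness. Let $\Tc$ be the least number of rounds in which some algorithm outputs $\hat x$ with $\Pbb(\|\nabla f(\hat x)\|_1\le\epsilon)\ge1/2$ on every instance satisfying Assumption \ref{asp}. The lower bounds concern the regime
\begin{equation}\label{eq:regime}
N\ge C,\qquad S\ge C\kappa,\qquad d\ge C\,S\ln(NES).
\end{equation}

\begin{theorem}\label{thm}
\begin{enumerate}
\item[(a)] If $\alpha<1/2$, then $\Tc\le\lceil 8S/((1-2\alpha)^2E)\rceil$, and a single fixed client suffices.
\item[(b)] For each $\alpha\in(1/2,1)$ there is a constant $C$ such that, under \eqref{eq:regime},
\[ S/C\le\Tc\le CS. \]
\item[(c)] For each $\alpha_0>1$ there is a constant $C$ such that, for all $\alpha\in[\alpha_0,\infty]$ and under \eqref{eq:regime},
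\[ \frac1C\Big(1+\frac Mn\Big)S\le\Tc\le C\Big(1+\frac Mn\Big)S . \]
\end{enumerate}
The upper bounds in (b) and (c) need only $S\ge\kappa$.
\end{theorem}

Part (a) shows that in the range $\alpha\le1/3$ of \cite{fedlion}, collaboration is needed only to reduce gradient noise. In part (b), a single sign vector per round is optimal. It cannot be beaten by full participation together with exponentially many local steps.

In part (c), when $d\ge N$, a constant fraction of \emph{all} clients must be contacted for each of $\Omega(S)$ steps, already at $\alpha=1.01$. Taking $\alpha=\infty$ and $n=E=1$ gives the oracle complexity $\Theta(\min\{N,\sqrt{Nd}\}S)$ of finite sums in the sign geometry. Thus variance reduction gains nothing until $N$ exceeds $d$.

The lower bound in (b) uses that A.3 constrains only $f$, as in \cite{fedlion}. If each $f_i$ also satisfies A.3, then one client can find a point with $\|\nabla f_1\|_1\le(1-\alpha)\epsilon$ by itself, and phases (a) and (b) merge. The threshold at $\alpha=1$ survives this change, because the instances that we use for it satisfy A.3 for every client.

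\begin{proof}[Proof of the upper bounds]
Write $g=\nabla f(x)$ and $g_i=\nabla f_i(x)$. Then
\[ \langle g,\sign{g_i}\rangle\ge\|g_i\|_1-\alpha\|g\|_1 . \]
We have $\|g_i\|_1\ge(1-\alpha)\|g\|_1$ for every $i$, and $\Ebb\|g_i\|_1\ge\|g\|_1$ for uniform $i$ by Jensen's inequality. So in lines 3--5 the sign vector has expected inner product at least $\theta\|g\|_1$ with $g$. By smoothness and telescoping,
\begin{equation}\label{eq:descent}
\frac1I\sum_{r<I}\Ebb\|\nabla f(x_r)\|_1\le\frac{\Delta}{\theta\gamma I}+\frac{L\gamma}{2\theta}\le\frac\epsilon2 .
\end{equation}
Markov's inequality gives (a), (b), and (c) for $N\le d$.

For $N>d$, let $e_r=\hat g_r-\nabla f(x_r)$ and $\mathcal E_r=d\,\Ebb\|e_r\|_2^2\ge\Ebb\|e_r\|_1^2$. Smoothness gives
\[ f(x_{r+1})\le f(x_r)-\tfrac{3}{32L}\|\hat g_r\|_1^2+\tfrac1{8L}\|e_r\|_1^2 . \]
Using $\|\cdot\|_2\le\|\cdot\|_1$, A.4 in line 6 and A.2 in line 7,
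\[ \mathcal E_{r+1}\le(1-\tfrac1\kappa)\mathcal E_r+\tfrac1{16\kappa}\Ebb\big[\|\nabla f(x_{r+1})\|_1^2+\|\hat g_r\|_1^2\big]. \]

We next bound $\mathcal E_0$. It vanishes if $\alpha^2d\ge N$, so assume otherwise, in which case $\kappa=\alpha$. A minimizer $x'$ of $f+\eta\|\cdot\|_\infty$ has $\|x'\|_\infty\le\Delta/\eta$ and $\|\nabla f(x')\|_1\le\eta$. Hence $\|\nabla f_i(0)-\nabla f(0)\|_1\le\alpha\eta+2L\Delta/\eta$. The best $\eta$ bounds the square by $8\alpha L\Delta$, so $\kappa\mathcal E_0\le L\Delta/2$.

Let $\mathcal E,\mathcal V,\mathcal G$ be the sums over $r<I$ of $\mathcal E_r$, $\Ebb\|\hat g_r\|_1^2$ and $\Ebb\|\nabla f(x_r)\|_1^2$. We have
\[ 3\mathcal V\le32L\Delta+4\mathcal E,\qquad \mathcal E\le\tfrac12L\Delta+\tfrac1{16}(\mathcal G+\mathcal V),\qquad\mathcal G\le2\mathcal V+2\mathcal E . \]
These imply $\mathcal G\le40L\Delta$, so the output fails with probability at most $1/4$.

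Line 6 contacts $O(\kappa^2d)$ clients and line 7 contacts $O(\kappa d)$, each at most twice. As $S\ge\kappa$, the expected number of rounds is $O((1+\kappa d/n)S)$. Stopping at four times this expectation adds at most $1/4$ to the failure probability.
\end{proof}

\section{Lower Bounds}

The hard instance is a chain of $H$ links. Link $k$ is guarded by a lock whose key is a sparse random set $J$ of $m$ coordinates. In front of the lock, the gradient is essentially $\pm(\one_J/m,\,-1)$, which has $\ell_1$ norm $2$. The last entry belongs to an auxiliary coordinate $t$ and reveals nothing about the key.

Deleting the key from a client's gradient changes it by $1$, which gives the threshold $1/2$. Replacing the key by a few of its coordinates changes the gradient by about $2$, which gives the threshold $1$. The work is to keep these ratios at every point of $\Rbb^d$ while all $H$ locks share the same coordinates.

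\subsection{Settings}
Fix $\delta\in(0,1/24]$. In this section, $C$ and $c$ denote positive constants that depend only on $\delta$.

\paragraph{Coordinates.}
By Kashin's theorem \cite{kashin}, there is an absolute constant $c_0\in(0,1]$ such that $\Rbb^{2p}$ has a $p$-dimensional subspace on which $\|w\|_1\ge c_0\sqrt{2p}\,\|w\|_2$. Let the rows of $P\in\Rbb^{p\times2p}$ be an orthonormal basis of this subspace divided by $\sqrt{2p}$. Then
\[ \|Pv\|_2\le\|v\|_\infty,\qquad \|P^\top g\|_1\ge c_0\|g\|_2 . \]
Set $K=4/c_0$, $b=\lceil2K/\delta^2\rceil$, $p=\lfloor d/4\rfloor$ and $m=\lfloor d/(4b)\rfloor$. Ignoring unused coordinates, write
\[ x=(v,z,t)\in\Rbb^{2p}\times\Rbb^{bm}\times\Rbb,\qquad u=Pv,\qquad y=z-t\one . \]
The gradient in $x$ of a function $F(u,y,t)$ satisfies
\begin{equation}\label{eq:norm}
\|\nabla F\|_1=\|P^\top\nabla_uF\|_1+\|\nabla_yF\|_1+|\partial_tF-\one^\top\nabla_yF| ,
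\end{equation}
where $\partial_t$ is taken with $y$ fixed. This is at least $c_0\|\nabla_uF\|_2$ and at least $|\partial_tF|$. If $\partial_tF=0$, the last two terms add up to \emph{twice} the larger of the $\ell_1$ norms of the positive and negative parts of $\nabla_yF$.

\paragraph{Scalar functions.}
Fix a smooth $h:\Rbb\to[0,1]$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$ and $h'>0$ on $(0,1)$. Since $1-h\ge0$, Taylor's formula gives $(h')^2\le2\|h''\|_\infty(1-h)$. We use three derived functions.
\begin{itemize}
\item $\Gamma(s)$ is a constant multiple of $h((s-1)/4)$ with $\Gamma'\ge2$ on $[2,4]$.
\item $\phi$ satisfies $\phi(0)=0$ and $\phi'(s)=1-h(|s|-2)$. Thus $|\phi|\le3$, $0\le\phi'\le1$, and $\phi'=1$ on $[-2,2]$.
\item $\psi(s)=h(|s|/Y-1)$, where $Y=6K\|h'\|_\infty^2/\delta^2$.
\end{itemize}
Scalar functions act on vectors coordinate-wise.

\paragraph{The chain.}
Let $o_1,\dots,o_H$ be a uniformly random orthonormal system in $\Rbb^p$. For a radius $R\ge1$ chosen below, put
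\[ \xi_k=\langle o_k,\rho(u)\rangle,\qquad\rho(u)=\big(1-h(\|u\|_2/R-1)\big)u . \]
The map $\rho$ is the identity on the ball of radius $R$. It has norm at most $2R$, and its first two derivatives are bounded by $C$ and $C/R$. With $h_k=h((\xi_k-2)/2)$, define the gates
\[ G_k=h_1\cdots h_{k-1}(1-h_k)\quad(k\le H),\qquad G_{H+1}=h_1\cdots h_H . \]

\paragraph{The locks.}
Split the coordinates of $y$ into $m$ blocks of size $b$. For each $k\le H$, independently of everything else, the key $J_k$ contains one independent uniform coordinate from each block. Put
\[ D_k=\frac1m\sum_{j\in J_k}\psi(y_j)-\bar\psi,\qquad\bar\psi=\frac1{bm}\sum_j\psi(y_j),\qquad\omega_k=h(D_k/\delta-1). \]
Client $i$ holds a number $c_i$ and vectors $W_{ik}\in\Rbb^{bm}$, specified in Section \ref{sec:keys}. Its objective is
\begin{align}
f_i&=-\Theta\sum_{k\le H}\Gamma(\xi_k)+\frac K8\|u\|_2^2+\frac{K\|y\|_2^2}{2\delta Ybm}+\Psi_i,\qquad
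\Psi_i=c_it+\sum_{k\le H+1}G_k\Lambda_{ik},\label{eq:inst}\\
\Lambda_{ik}&=(-1)^k\langle W_{ik},Y\phi(y/Y)\rangle-K\omega_k\phi(\xi_k)\quad(k\le H),\qquad
\Lambda_{i,H+1}=8\cos t-\tfrac12c_i\sin2t .\notag
\end{align}
Here $\Theta$ is a large constant. The force from $W_{ik}$ moves the key coordinates outward. This raises $\omega_k$ and switches on a force along $o_k$, which leads to the next gate.

\subsection{Gradient Size and Heterogeneity}
Call a point \emph{steep} if $\|u\|_2\ge R$ or some $\xi_l\in[2,4]$. Any other point is \emph{terminal} if all $\xi_l>4$. Otherwise it has \emph{level} $k$, where $k$ is the first index with $\xi_k<2$. Near a terminal point $G_{H+1}=1$, near a point of level $k$ we have $G_k=1$, and in both cases the other gates vanish. Write $\bar W_k=\frac1N\sum_iW_{ik}$.

\begin{lemma}\label{lem:geom}
There are a constant $\Theta$ and a radius $R=C\sqrt H$ with the following property. Suppose that $A\ge1$ and, for all $i,k$,
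\begin{equation}\label{eq:valid}
\|W_{ik}\|_1\le A,\qquad\|\bar W_k-\one_{J_k}/m\|_1\le\delta,\qquad|c_i|\le2,\qquad\textstyle\sum_ic_i=0 .
\end{equation}
\begin{enumerate}
\item[(i)] A.2 holds with constant $CA$, and $f(0)-\inf f\le CH$.
\item[(ii)] At steep points, $\|\nabla f\|_1\ge2$ and $\|\nabla f_i-\nabla f\|_1\le\frac A4\|\nabla f\|_1$.
\item[(iii)] At terminal points, $\|\nabla f_i-\nabla f\|_1\le\frac12\|\nabla f\|_1$.
\item[(iv)] At points of level $k$, $\|\nabla f\|_1\ge2-12\delta$, and locally
\begin{equation}\label{eq:dev}
f_i-f=c_it+(-1)^k\langle W_{ik}-\bar W_k,Y\phi(y/Y)\rangle .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Dots denote derivatives along a line in $(u,y,t)$ with $\|\dot u\|_2\le1$, $\|\dot y\|_\infty\le2$ and $|\dot t|\le1$. Every direction with $\|\dot x\|_\infty\le1$ is of this kind. We have $\|\dot\xi\|_2\le C$ and $\|\ddot\xi\|_2\le C/R$. Each $\Lambda_{ik}$ and its first two derivatives are bounded by $CA$, and their averages over $i$ are bounded by $C$.

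The vector $G=(G_k)$ is the law of the first failure in independent trials with success probabilities $h_l$. It is affine in each $h_l$. Put $\pi_l=\prod_{r<l}h_r$ and, for $l<l'$, $\pi_{ll'}=\prod_{r<l',\,r\ne l}h_r$. Trial $l$ matters only if all earlier trials succeed, so
\[ \Big\|\frac{\partial G}{\partial h_l}\Big\|_1\le2\pi_l,\qquad\Big\|\frac{\partial^2G}{\partial h_l\partial h_{l'}}\Big\|_1\le2\pi_{ll'} . \]
Considering the positions of the first failure and of the first two failures gives
\[ \sum_l\pi_l(1-h_l)\le1,\qquad\sum_{l<l'}\pi_{ll'}(1-h_l)(1-h_{l'})\le1 . \]
Moreover, $|\dot h_l|\le C\sqrt{1-h_l}\,|\dot\xi_l|$ and $|\ddot h_l|\le C\dot\xi_l^2+C\sqrt{1-h_l}\,|\ddot\xi_l|$. The chain rule and Cauchy--Schwarz yield
\[ \|\dot G\|_1\le C\|\dot\xi\|_2\le C,\qquad\|\ddot G\|_1\le C(\|\dot\xi\|_2^2+\|\ddot\xi\|_2)\le C . \]
Let $\Psi$ be the average of the $\Psi_i$. For a constant $C_1$ that does not depend on $\Theta$ or $R$, we obtain
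\begin{equation}\label{eq:psi}
|\dot\Psi_i|,\ |\ddot\Psi_i|\le C_1A,\qquad|\dot\Psi|\le C_1 .
\end{equation}
The other terms of \eqref{eq:inst} have second derivative at most $C\Theta(1+\sqrt H/R)+C$ in absolute value. Once $\Theta$ and $R$ are fixed as in (ii), this gives $|\ddot f_i|\le CA$, and polarization gives A.2. The bound on $f(0)-\inf f$ follows from $\sum_ic_i=0$ and the boundedness of $\Gamma$ and the averaged locks.

(ii) Choose $\Theta\ge\max\{K+C_1,\,2/c_0,\,8C_1/c_0\}$. If $\|u\|_2<R$ and $\xi_l\in[2,4]$, then
\[ |\langle o_l,\nabla_uf\rangle|\ge2\Theta-K-C_1\ge\Theta . \]
If $\|u\|_2\ge R$, then $\|\nabla_uf\|_2\ge KR/4-C\Theta\sqrt H-C_1$. This is at least $\Theta$ when $R$ is a large enough multiple of $\sqrt H$. In both cases $\|\nabla f\|_1\ge c_0\Theta$, whereas $\|\nabla f_i-\nabla f\|_1\le2C_1A$ by \eqref{eq:psi}.

(iii) Locally $f_i-f=c_i(t-\frac12\sin2t)$, whose gradient has norm $2|c_i|\sin^2t\le4|\sin t|$. On the other hand, $\|\nabla f\|_1\ge|\partial_tf|=8|\sin t|$.

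(iv) Identity \eqref{eq:dev} holds because $G_k=1$ locally. For the same reason $\partial_tf=0$ and
\[ \nabla_yf=(-1)^k\,\bar W_k\odot\phi'(y/Y)+\frac{Ky}{\delta Ybm}-K\phi(\xi_k)\nabla_y\omega_k . \]
The first term has $\ell_1$ norm at most $1+\delta$. The third has $\ell_1$ norm at most $6K\|h'\|_\infty^2/(\delta Y)=\delta$. There are three cases.

\emph{Case $\omega_k=1$.} Then $\langle o_k,\nabla_uf\rangle\le\frac K4\xi_k-K\phi'(\xi_k)$. This is at most $-K/2$ both for $\xi_k\in[-2,2)$ and for $\xi_k<-2$. Hence $\|\nabla f\|_1\ge c_0K/2=2$.

\emph{Case $\bar\psi>\delta$.} More than $\delta bm$ coordinates have $|y_j|>Y$, so the second term has norm at least $K$. Hence $\|\nabla f\|_1\ge K-1-2\delta\ge2$.

\emph{Case $\omega_k<1$ and $\bar\psi\le\delta$.} Then $D_k<2\delta$, so $\psi$ has average at most $3\delta$ over $J_k$. The set $J'=\{j\in J_k:|y_j|\le2Y\}$ therefore has at least $(1-3\delta)m$ elements. On $J'$ we have $\phi'(y_j/Y)=1$, and the second term has total mass at most $2K/(\delta b)\le\delta$ there. With \eqref{eq:valid},
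\[ (-1)^k\sum_{j\in J'}\partial_{y_j}f\ge(1-3\delta)-\delta-\delta-\delta=1-6\delta . \]
The doubling property after \eqref{eq:norm} gives $\|\nabla f\|_1\ge2-12\delta$.
\end{proof}

\subsection{Distributing the Keys}\label{sec:keys}
We use three ways of sharing the keys among the clients.

\paragraph{I. Alternating keys.}
Assume $N\ge1/\delta$. Let $s_i=(-1)^i$, and let $\bar s$ be the average of the $s_i$. Take
\[ c_i=s_i-\bar s,\qquad W_{ik}=(1+(-1)^ks_i)\,\one_{J_k}/m,\qquad A=2 . \]
Then \eqref{eq:valid} holds, and each client has $W_{ik}=0$ for every other $k$. The difference \eqref{eq:dev} equals $c_i\big(t+\frac1m\sum_{j\in J_k}Y\phi(y_j/Y)\big)$. By \eqref{eq:norm} and $0\le\phi'\le1$, its gradient has norm exactly $|c_i|\le1+\delta$. So A.4 holds with
\[ \alpha_{\rm I}=\frac{1+\delta}{2-12\delta}. \]

In the other two constructions, $c_i=0$ and each block of lock $k$ carries $\nu$ random vectors, called \emph{tokens}. They are independent given $J_k$, and different locks are independent. Each token has $\ell_1$ norm $A$ and conditional mean $\mathbf e_{j^*}$, where $j^*$ is the key coordinate of its block. List the tokens as $V_{k1},\dots,V_{k,m\nu}$ and set
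\[ W_{ik}=\sum_qw_{iq}V_{kq},\qquad w_{iq}=N\cdot{\rm length}\Big(\big[\tfrac{i-1}N,\tfrac iN\big]\cap\big[\tfrac{q-1}{m\nu},\tfrac q{m\nu}\big]\Big). \]
Then $W_{ik}$ is a convex combination of at most $m\nu/N+2$ tokens, and $\bar W_k$ is the average of all tokens.

\paragraph{II. Partitioned keys.}
Take $\nu=A=1$ and let the token be $\mathbf e_{j^*}$. Then \eqref{eq:valid} holds. Both $W_{ik}$ and $\bar W_k$ are probability vectors, so the $y$-gradient of \eqref{eq:dev} has positive and negative parts of mass at most $1$ each. So A.4 holds with
\[ \alpha_{\rm II}=\frac{2}{2-12\delta}. \]
Here each $f_i$ also satisfies $f_i(0)-\inf f_i\le CH$.

\paragraph{III. Noisy keys.}
Take $A\ge b$ and $\nu=\lceil4bA^2/\delta^2\rceil$. A token is $A\varsigma\,\mathbf e_j$ with $j$ uniform in the block. The sign $\varsigma$ has mean $b/A$ if $j=j^*$, and mean $0$ otherwise. Given $J_k$,
\[ \Ebb\|\bar W_k-\one_{J_k}/m\|_1\le A\sqrt{b/\nu}\le\delta/2 . \]
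Changing one token changes this norm by at most $2A/(m\nu)$. By McDiarmid's inequality, \eqref{eq:valid} fails with probability at most $He^{-m}$. When it holds, the gradient of \eqref{eq:dev} has norm at most $2(A+2)$, so A.4 holds with $\alpha_{\rm III}=2A$.

\begin{lemma}\label{lem:key}
If a point is independent of $J_k$, then $\Pbb(D_k\ge\delta)\le e^{-2\delta^2m}$.

In constructions II and III, let $B=\lfloor c\min\{N,mA^2\}\rfloor$ for a small enough $c\le1$. Suppose a point is computed from data independent of lock $k$ and from the lock-$k$ tokens of at most $B$ adaptively chosen clients. Then $\Pbb(D_k\ge\delta)\le e^{-\delta^2m/2}$.
\end{lemma}

\begin{proof}
For fixed $y$, $D_k$ is an average of $m$ independent centered variables, each with range of length at most $1$. Hoeffding's inequality gives the first claim.

For the second claim, let $\Pbb_0$ be the law under which the tokens are independent of each other and of $J_k$. Under $\Pbb_0$, a token is a uniform coordinate vector of its block in II, and it has an unbiased sign in III. Given $J_k$, the likelihood ratio of one token has second moment $b$ in II and $1+b/A^2$ in III. Both are at most $e^{b/A^2}$.

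Let $Z$ be the product of the likelihood ratios of the distinct tokens that are read. Since $\nu\le CA^2$, successive conditioning gives, for small $c$,
\[ \Ebb_0Z^2\le\exp\big(B(m\nu/N+2)\,b/A^2\big)\le e^{\delta^2m}. \]
Under $\Pbb_0$ the point is independent of $J_k$. Therefore
\[ \Pbb(D_k\ge\delta)\le\big(\Ebb_0Z^2\cdot\Pbb_0(D_k\ge\delta)\big)^{1/2}\le e^{-\delta^2m/2}.\qedhere \]
\end{proof}

\subsection{Results}

\begin{lemma}\label{lem:rounds}
Let $H\ge2$, $N\ge C$ and $d\ge CH\ln(NEH)$. Consider any algorithm with at most $H-1$ rounds in construction I, or at most $(H-1)\lceil B/n\rceil$ rounds in II or III. With probability greater than $1/2$, condition \eqref{eq:valid} holds and the output satisfies $\|\nabla f(\hat x)\|_1\ge1$.
\end{lemma}

\begin{proof}
For $k\le H$, let $f_i^{[k]}$ be obtained from $f_i$ by replacing $\omega_k$ and all $\xi_l$ with $l\ge k$ by zero. This function depends only on $o_1,\dots,o_{k-1}$, on the locks before $k$, and on $W_{ik}$. Call a point \emph{$k$-safe} if $D_k<\delta$ and $\xi_l<1$ for all $l\ge k$. Near a $k$-safe point, $f_i=f_i^{[k]}$.

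We analyze an ideal run of the algorithm, in which every query is assigned an index $k$ and is answered from $f_i^{[k]}$. The algorithm may be assumed to use all of its rounds. Its output is treated as one more query, with index $H$.

In construction I, a query of client $i$ in round $r$ gets the index $k\in\{r,r+1\}$ for which $W_{ik}=0$. All answers in rounds before $r$ depend only on the directions and keys with index below $r$. Clients do not interact within a round. So a query with index $k$ is a function of the algorithm's randomness and of the directions and keys with index below $k$.

In II and III we have $B\ge1$. Group the rounds into epochs of length $\lceil B/n\rceil$, and give index $k$ to all queries of epoch $k$. Such a query depends on the algorithm's randomness, on earlier directions and locks, and on some tokens of lock $k$. These tokens belong to the querying client or to clients contacted in earlier rounds of the same epoch. That makes at most $(\lceil B/n\rceil-1)n+1\le B$ clients.

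In all cases, Lemma \ref{lem:key} shows that a query with index $k$ has $D_k\ge\delta$ with probability at most $e^{-\delta^2m/2}$. Given the query and $o_1,\dots,o_{k-1}$, each $o_l$ with $l\ge k$ is uniform on the unit sphere of a subspace of dimension at least $p-H$. Since $\|\rho(u)\|_2\le2R$, the spherical cap bound gives
\[ \Pbb(\xi_l\ge1)\le e^{-(p-H)/(8R^2)} . \]
There are at most $Q=2HNE+1$ queries. So the probability that some query is unsafe for its index, or that \eqref{eq:valid} fails, is at most
\[ Q\big(He^{-(p-H)/(8R^2)}+e^{-\delta^2m/2}\big)+He^{-m}. \]
As $R^2=CH$, our assumption on $d$ makes this less than $1/2$.

Outside this event, induction over the queries shows that the real run equals the ideal run. The output then has $\xi_H<1$, so it is not terminal. Parts (ii) and (iv) of Lemma \ref{lem:geom} give $\|\nabla f(\hat x)\|_1\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm}]
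Let $C_2$ be a common value for the two constants in Lemma \ref{lem:geom}(i). Replace $f_i(x)$ by $2\epsilon\ell f_i(x/\ell)$, where
\[ \ell=2C_2A\epsilon/L,\qquad H=\lfloor S/(4C_2^2A)\rfloor . \]
Then A.2 and A.3 hold, A.4 is unchanged, and gradients are multiplied by $2\epsilon$. Each choice of $A$ below is at most $2\kappa$, so \eqref{eq:regime} implies the hypotheses of Lemma \ref{lem:rounds}. By averaging, any algorithm with that few rounds fails with probability greater than $1/2$ on some fixed admissible instance.

For (b), choose $\delta$ so that $\alpha_{\rm I}\le\alpha$. Construction I gives $\Tc\ge H\ge cS$.

For (c), choose $\delta$ so that $\alpha_{\rm II}\le\alpha_0$. Construction II gives
\[ \Tc\ge cS\max\{1,\min\{N,d\}/n\}. \]
If $\kappa\le2b$, this is the claim, since $M=\kappa\min\{N,d\}$. Otherwise, use in addition construction III with $A=\kappa/2$. It is admissible because $\alpha_{\rm III}=\kappa\le\alpha$. Since $mA^2\le d\kappa^2\le N$, it gives
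\[ \Tc\ge c\,\frac SA\cdot\frac{mA^2}{n}\ge c'\,\frac{SM}{n}. \]
The maximum of the two bounds proves (c).
\end{proof}

\subsection{Other Geometries}
Muon \cite{muon} replaces the sign of a vector by the polar factor of a matrix.

\begin{corollary}
Theorem \ref{thm} holds for functions of $d\times d$ matrices, with the spectral norm in place of $\ell_\infty$ and the nuclear norm in place of $\ell_1$.
\end{corollary}

\begin{proof}
For the lower bounds, apply the instances to the diagonal of the matrix. The $\ell_\infty$ norm of the diagonal is at most the spectral norm. The gradients are diagonal, so their nuclear norms are their $\ell_1$ norms. For the upper bounds, use the polar factor and $\|\cdot\|_F\le\|\cdot\|_{\rm nuc}\le\sqrt d\,\|\cdot\|_F$ in the same proof.
\end{proof}

The sampling barrier can also be characterized among all norms.

\begin{corollary}
Let $X$ be an infinite-dimensional Banach space, and state the problem with the norms of $X$ and $X^*$. Fix $1<\alpha<\infty$, and let $N$ and $S$ be large enough. If $X^*$ has Rademacher type $q>1$, then $\Tc=O(S)$ uniformly in $N$ and $n$. Otherwise, $\Tc=\Theta((1+N/n)S)$ for every $E$.
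\end{corollary}

\begin{proof}
With type $q$, the average $\hat g$ of $k$ sampled gradients satisfies $\Ebb\|\hat g-\nabla f\|\le C_X\alpha k^{1/q-1}\|\nabla f\|$. A constant $k$ makes this at most $\|\nabla f\|/4$. A unit vector $s$ with $\langle\hat g,s\rangle\ge\frac34\|\hat g\|$ then has $\Ebb\langle\nabla f,s\rangle\ge\frac12\|\nabla f\|$, and \eqref{eq:descent} applies.

Otherwise, by Pisier's theorem \cite{pisier}, for all $d$ and $\eta>0$ there are $x_1^*,\dots,x_d^*\in X^*$ with
\[ (1-\eta)\|a\|_1\le\Big\|\sum_ja_jx_j^*\Big\|\le\|a\|_1\quad\text{for all }a\in\Rbb^d . \]
Compose construction II with $x\mapsto(x_j^*(x))_j$, taking $d\ge N$ large and $\alpha_{\rm II}/(1-\eta)\le\alpha$. This gives the lower bound. Steps along the full gradient match it.
\end{proof}

\section{Conclusion}
Under the relative $\ell_1$ heterogeneity condition of FedLion, federated optimization has three phases. One client can work alone below $\alpha=1/2$. Communication is necessary above $1/2$, but one sampled client per round is enough below $1$. Above $1$, the optimal number of client contacts is $\Theta(\min\{N,\sqrt{Nd},\alpha d\}\,L\Delta/\epsilon^2)$, and local steps do not reduce it. We have not determined the complexity at the two critical values, in dimensions below \eqref{eq:regime}, or in terms of the number of noisy gradient samples.

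\end{document}
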